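# Fixing Inventory Inaccuracies Without Entrywise Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias, Li and Peng detect inventory errors by searching for anomalies in a partially observed low-rank Poisson matrix. Their main theorem states that a plug-in algorithm comes within $O(\log^{1.5}(m)/\sqrt m)$ of the optimal cost, where $m$ is the smaller dimension of the matrix. Its proof rests on an entrywise error bound for the truncated SVD, derived from leave-one-out eigenvector perturbation theory. We give a short proof, for the same algorithm, that uses neither. The excess cost is at most a weighted sum of absolute estimation errors, and such a sum is at most the spectral norm of the weights times the nuclear norm of the errors. One standard random matrix inequality bounds both factors. The argument also removes the incoherence and condition number assumptions, and improves the rate to $O(\log(m)/\sqrt m)$.

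**Key words:** phantom inventory, anomaly detection, matrix completion, plug-in rules, nuclear norm

## 1. Introduction

Suppose that a store sells no units of a product during some week. Demand may have been low, or the shelf may have been empty while the records showed it stocked. Checking the shelf costs labor, and not checking it risks further lost sales. Farias, Li and Peng (2024), henceforth FLP, make this decision by pooling the week's sales over $n$ stores and $m$ products. Their *entrywise* (EW) algorithm estimates a low-rank demand matrix by a truncated SVD, fits an anomaly model, and substitutes both into the Bayes rule. They prove that its average cost approaches that of a retailer who knows the model.

The obstacle in proving such a result is that Bayes' formula divides by the probability of the observed count. The estimation error at each entry is therefore multiplied by a random *weight*, which is large when the count is unlikely. There are three natural ways to bound the resulting sum:

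1. Take expectations. After truncation, the weights have mean $O(\log m)$. But the weights and the errors come from the same data, so the expectation does not factor.
2. Apply Cauchy–Schwarz. This needs only a Frobenius bound on the errors. But the weights can have second moment of order $\sqrt m$, so a factor $m^{1/4}$ is lost.
3. Bound the largest error. This succeeds, and is the route taken by FLP. It requires an entrywise analysis of perturbed singular vectors, which is the hard part of their proof.

**This Paper:** We take a fourth route. The matrix of errors has low rank, so the weights need only be controlled in *spectral* norm. In that norm their fluctuations cost no more than their mean does. This has two consequences.

1. **A short proof:** A deterministic inequality (Lemma 1) separates the weights from the errors, however they depend on each other. A single spectral norm bound (Lemma 2) then supplies all the concentration that is needed.

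2. **A stronger guarantee:** The singular vectors and singular values of the demand matrix play no part in the proof, so nothing need be assumed about them.

**Theorem 1 (Informal).** *For every bounded low-rank demand matrix and every regular anomaly model, the EW algorithm satisfies, in expectation and with high probability,*
$$\mathrm{cost}\le \mathrm{cost}^*+O\left(\frac{\log m}{\sqrt m}\right).$$

Section 2 gives the model and the formal statement. Section 3 recalls the algorithm, Section 4 contains the complete proof, and Section 5 concludes.

### 1.1. Related Literature

Two lines of work bear on this paper.

**The EW Algorithm and Entrywise Analysis:** The model, the algorithm and the original guarantee are due to FLP; see also their conference paper (Farias et al. 2021). We retain their four-step outline, the scheme of their analysis of moment matching, and their idea of cutting the sum over possible counts at a logarithmic level. What we remove is their entrywise bound (their Theorem 2), which builds on the leave-one-out theorem of Abbe et al. (2020). Chen et al. (2021) survey that method. Contour integration gives other entrywise and row-wise bounds (Tran and Vu 2025, Mehrotra et al. 2026), which also take substantial work and depend on coherence. We know of no earlier proof of FLP's theorem that avoids such bounds. Table 1 compares the two analyses.

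| | Excess cost | Incoherence | Imported results |
|---|---|---|---|
| FLP | $(K+L)^3L^3\kappa^4\mu r\,\dfrac{\log^{1.5}m}{\sqrt{pm}}$ | required | leave-one-out eigenvector theorem, matrix Bernstein, spectral norm bound |
| This paper | $K^3L^3r\,\dfrac{\log m}{\sqrt{pm}}$ | not required | spectral norm bound |

*Table 1. The first row traces the parameters through FLP's proof. Here $\kappa$ and $\mu$ are the condition number and incoherence of the demand matrix. The other symbols are defined in Section 2.*

**Aggregate Error Bounds:** Our ingredients are standard, and the contribution lies in combining them. Bounding the error of a truncated SVD by the spectral norm of the noise is the argument of Achlioptas and McSherry (2007) and Keshavan et al. (2010). McRae and Davenport (2021) treat Poisson noise, and our proof of Lemma 2 follows their truncation. Lemma 1 is a form of the duality between the spectral and nuclear norms. Foucart et al. (2021) study weighted errors in matrix completion, for deterministic rank-one weights. The pointwise comparison of a plug-in rule with the Bayes rule is classical (Devroye et al. 1996, Chapter 2).

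**Notation:** We write $\|A\|_2$, $\|A\|_{\mathrm F}$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms of a matrix, and $\|v\|$ for the Euclidean norm of a vector. The matrix $A_\Omega$ agrees with $A$ on $\Omega$ and is zero elsewhere. The $n\times m$ all-ones matrix is $\mathbf 1$, so $\|\mathbf 1\|_2=\|\mathbf 1\|_*=\sqrt{nm}$. From here on, $\lesssim$ and $O(\cdot)$ hide factors that depend only on the constants $c_0$, $C_0$ and $T$ introduced below.

## 2. Model and Main Results

Let $n\ge m\ge2$, and let $M^*\in\mathbb R_+^{n\times m}$ be an unknown demand matrix of rank at most $r$. Independently for each entry, draw an anomaly indicator $B_{ij}\sim\mathrm{Bernoulli}(p_{\mathrm A}^*)$ and then a count
$$X_{ij}\sim\begin{cases}\mathrm{Poisson}(M^*_{ij})&\text{if }B_{ij}=0,\\ \mathrm{Anom}(\alpha^*,M^*_{ij})&\text{if }B_{ij}=1.\end{cases}$$
Here $\mathrm{Anom}(\alpha,\lambda)$ is a known family of distributions on $\{0,1,2,\dots\}$, indexed by $\alpha\in\Gamma\subset\mathbb R^d$ and $\lambda\ge0$. Each entry belongs to the observed set $\Omega$ with probability $p$, independently of everything else. The data are $\Omega$ and $X_\Omega$.

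The unknown parameter $\theta^*=(\alpha^*,p_{\mathrm A}^*)$ lies in $\Theta:=\Gamma\times[0,1-c_0]$, for a constant $c_0>0$. (FLP write the second factor as $[0,1)$, but their proof likewise uses a constant lower bound on $1-p_{\mathrm A}$ throughout $\Theta$.) We take $K,L,r\ge1$ and keep the following subset of FLP's assumptions.

**Assumptions on $M^*$ and $\Omega$:**

- (Boundedness): $M^*_{ij}\le L$ for all $i,j$.
- (Sampling): $p\ge c_0\log^3(m)/m$.

**Assumptions on $\mathrm{Anom}(\cdot,\cdot)$:**

- (Sub-exponential tails): $\mathbb E\exp\big(\mathrm{Anom}(\alpha^*,M^*_{ij})/L\big)\le2$ for all $i,j$.
- (Smoothness): For every $k$, the map $(\alpha,\lambda)\mapsto\mathbb P(\mathrm{Anom}(\alpha,\lambda)=k)$ is $K$-Lipschitz.
- (Mean): $\mathbb E\,\mathrm{Anom}(\alpha,\lambda)=g(\alpha)\lambda$, where $g$ is $K$-Lipschitz and takes values in $[0,1]$.

For $\theta=(\alpha,p_{\mathrm A})\in\Theta$, put $e(\theta):=1-p_{\mathrm A}+p_{\mathrm A}g(\alpha)$. This function is $2K$-Lipschitz and takes values in $[c_0,1]$. The mean of the counts is
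$$\bar M:=\mathbb EX=e(\theta^*)M^*.$$

### 2.1. The Cost Function

An algorithm $\pi$ flags some of the observed entries as anomalous. At entry $(i,j)$ it pays $c^{(0)}_{ij}$ for a false alarm and $c^{(1)}_{ij}$ for a missed anomaly. These costs are known and lie in $[0,\bar c]$. Let $\mathrm{cost}^\pi$ be the average payment over $\Omega$, in conditional expectation given the data (zero if $\Omega$ is empty). Let $\pi^*$ be the algorithm that minimizes this cost with knowledge of $M^*$ and $\theta^*$. The quantity to be bounded is the regret
$$R:=\mathrm{cost}^{\pi^{\mathrm{EW}}}-\mathrm{cost}^{\pi^*}\in[0,\bar c].$$

### 2.2. Main Results

The EW algorithm uses an estimate $\hat\theta$ of $\theta^*$. FLP allow any sufficiently accurate estimator, and show that moment matching qualifies under certain regularity conditions, recalled as (RC) in Section 3.3. Our theorem covers both formulations. Throughout, let
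$$\varepsilon:=\frac1{\sqrt{pm}}.$$

**Theorem 1.** *The following hold with probability $1-O(n^{-2})$.*

*(a) Whichever estimate $\hat\theta\in\Theta$ the EW algorithm uses,*
$$R\lesssim \bar c\,KL^2\log(m)\,\big(r\varepsilon+K\|\hat\theta-\theta^*\|\big).$$

*(b) If $\hat\theta$ is the moment matching estimator and (RC) holds, then*
$$R\lesssim \bar c\,K^3L^3r\,\frac{\log m}{\sqrt{pm}}.$$

*In case (b), $\mathbb ER$ satisfies the same bound.*

We make two comments.

1. Part (b) implies FLP's Theorem 1, both in expectation and in its stronger form with probability $1-O(1/(nm))$. It holds for every aspect ratio $n/m$.
2. FLP's Proposition 1 gives a minimax lower bound of order $1/\sqrt m$. The gap to that bound is now one factor of $\log m$.

## 3. The Entrywise (EW) Algorithm

This section restates FLP's algorithm in the notation of our proof.

### 3.1. Preliminaries: The Optimal Algorithm

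At demand rate $\lambda$, the probabilities of seeing count $k$ with and without an anomaly are
$$x_k(\theta,\lambda):=p_{\mathrm A}\,\mathbb P(\mathrm{Anom}(\alpha,\lambda)=k),\qquad y_k(\theta,\lambda):=(1-p_{\mathrm A})\,\mathbb P(\mathrm{Poisson}(\lambda)=k).$$
An estimated rate may be negative, in which case we read it as zero. Each Poisson probability is $1$-Lipschitz in $\lambda$, because its derivative is a difference of two probabilities. Hence
$$|x_k(\theta,\lambda)-x_k(\theta',\lambda')|+|y_k(\theta,\lambda)-y_k(\theta',\lambda')|\le3K\big(\|\theta-\theta'\|+|\lambda-\lambda'|\big).\tag{1}$$

Let $x_{ij}$ and $y_{ij}$ be the values of $x_k(\theta^*,M^*_{ij})$ and $y_k(\theta^*,M^*_{ij})$ at $k=X_{ij}$. Their sum $q_{ij}:=x_{ij}+y_{ij}$ is the probability of the realized count, and is almost surely positive. By Bayes' formula, flagging an observed entry has conditional cost $c^{(0)}_{ij}y_{ij}/q_{ij}$, and leaving it has conditional cost $c^{(1)}_{ij}x_{ij}/q_{ij}$. So $\pi^*$ flags the entry when
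$$D_{ij}:=c^{(0)}_{ij}y_{ij}-c^{(1)}_{ij}x_{ij}\le0,$$
and disagreeing with $\pi^*$ there costs an extra $|D_{ij}|/q_{ij}$.

### 3.2. Algorithm Overview

> **Algorithm 1** (EW; Farias, Li and Peng)
>
> 1. Let $\hat p=|\Omega|/(nm)$, and let $\hat M$ be the rank-$r$ truncated SVD of $X_\Omega/\hat p$.
> 2. Compute an estimate $\hat\theta\in\Theta$, for instance by moment matching.
> 3. For $(i,j)\in\Omega$, let $\hat x_{ij}$ and $\hat y_{ij}$ be the values of $x_k(\hat\theta,\hat M_{ij}/e(\hat\theta))$ and $y_k(\hat\theta,\hat M_{ij}/e(\hat\theta))$ at $k=X_{ij}$.
> 4. Flag $(i,j)$ when $\hat D_{ij}:=c^{(0)}_{ij}\hat y_{ij}-c^{(1)}_{ij}\hat x_{ij}\le0$.

Step 4 is FLP's test $\hat y_{ij}/(\hat x_{ij}+\hat y_{ij})\le c^{(1)}_{ij}/(c^{(0)}_{ij}+c^{(1)}_{ij})$ with the denominators cleared. Our proof permits either decision when $\hat D_{ij}=0$.

### 3.3. Algorithm Details: Moment Matching

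Fix a constant $T$. For $t=0,\dots,T-1$, let $\hat G_t$ be the fraction of observed counts that are at most $t$. The fraction predicted by a parameter $\theta$ and a mean matrix $N$ is
$$G_t(\theta,N):=\frac1{nm}\sum_{i,j}\sum_{k=0}^t(x_k+y_k)\big(\theta,N_{ij}/e(\theta)\big).$$
The moment matching estimator $\hat\theta$ minimizes $\|G(\theta,\hat M)-\hat G\|$ over $\Theta$.

Let $F(\theta):=G(\theta,\bar M)$, with Jacobian $J_F$, and let $\rho:=KLr\varepsilon\log m$. The **regularity conditions (RC)** are the following, for a constant $C_0\ge1$:

- $F$ is injective and continuously differentiable, and $\Theta$ contains the closed ball of radius $\rho$ about $\theta^*$.
- On this ball, $\|J_F(\theta)-J_F(\theta^*)\|_2\le(C_0/\rho)\|\theta-\theta^*\|$.
- $J_F(\theta^*)$ is invertible (so $T=d+1$), and $\|J_F(\theta^*)^{-1}\|_2\le C_0$.

These are the hypotheses of FLP's Lemma 1, on which their proof of the main theorem relies. The only difference is that they use the larger radius $(K+L)\kappa^4\mu rL\varepsilon\log^{1.5}m$. Shrinking the radius weakens the conditions.

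## 4. Proofs

We use two lemmas. The first takes the place of the entrywise bound.

**Lemma 1.** *If $W,\Delta\in\mathbb R^{n\times m}$ and $W$ has non-negative entries, then*
$$\sum_{i,j}W_{ij}|\Delta_{ij}|\le\|W\|_2\,\|\Delta\|_*.$$

*Proof.* Take an SVD $\Delta=\sum_\ell\sigma_\ell u_\ell v_\ell^\top$. The vectors $|u_\ell|$ and $|v_\ell|$ of coordinatewise absolute values have unit length. So the left side is at most $\sum_\ell\sigma_\ell|u_\ell|^\top W|v_\ell|\le\|W\|_2\sum_\ell\sigma_\ell$. ∎

The second is a routine spectral norm bound, proved in Section 4.2. Since $R\le\bar c$, Theorem 1 is trivial for bounded $m$, and we assume from now on that $m$ exceeds a large constant.

**Lemma 2.** *Let $Y\in\mathbb R^{n\times m}$ be independent of $\Omega$, with independent entries satisfying $\mathbb E\exp(|Y_{ij}|/b)\le2$. With probability $1-O(n^{-2})$,*
$$\|Y_\Omega-p\,\mathbb EY\|_2\lesssim b\varepsilon p\sqrt{nm}\qquad\text{and}\qquad\Big|\sum_{(i,j)\in\Omega}Y_{ij}-p\sum_{i,j}\mathbb EY_{ij}\Big|\lesssim b\varepsilon p\,nm.$$

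If $|Y_{ij}|\le a$, one may take $b=2a$. For $Y=X$ one may take $b=3L$. Indeed, the anomalous case holds by assumption, and for $\lambda\le L$,
$$\mathbb E\exp\big(\mathrm{Poisson}(\lambda)/(3L)\big)=\exp\big(\lambda(e^{1/(3L)}-1)\big)\le e^{2/3}<2.$$

### 4.1. Proof of Theorem 1

We follow the four steps of the algorithm. Lemma 2 is applied to $T+3$ matrices in all, and we work on the event, of probability $1-O(n^{-2})$, that it holds for each of them.

**Step 1: The error in nuclear norm.** Lemma 2 with $Y=\mathbf 1$ gives $|\hat p-p|\lesssim\varepsilon p$. The sampling assumption gives $\varepsilon\lesssim\log^{-1.5}m$, so $\hat p\ge p/2$.

Let $\Delta:=\hat M-\bar M$. As a truncated SVD, $\hat p\hat M$ is at least as close to $X_\Omega$ in spectral norm as any matrix of rank at most $r$, including $\hat p\bar M$. By the triangle inequality and Lemma 2 with $Y=X$,
$$\hat p\|\Delta\|_2\le2\|X_\Omega-\hat p\bar M\|_2\le2\|X_\Omega-p\bar M\|_2+2|\hat p-p|\,L\sqrt{nm}\lesssim L\varepsilon p\sqrt{nm}.$$
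Since $\Delta$ has rank at most $2r$,
$$\|\Delta\|_*\lesssim Lr\varepsilon\sqrt{nm}.\tag{2}$$

**Step 2: Moment matching.** This step is needed only for part (b). By (1), the bound $e(\theta)\ge c_0$, Lemma 1 with $W=\mathbf 1$, and (2),
$$\sup_{\theta\in\Theta}\|G(\theta,\hat M)-F(\theta)\|\lesssim\frac K{nm}\sum_{i,j}|\Delta_{ij}|\lesssim KLr\varepsilon.$$
Next, for each $t<T$, apply Lemma 2 to $Y_{ij}=\mathbb I\{X_{ij}\le t\}-F_t(\theta^*)$. These variables sum over $\Omega$ to $|\Omega|(\hat G_t-F_t(\theta^*))$, and their means sum over all entries to zero. Hence $\|\hat G-F(\theta^*)\|\lesssim\varepsilon$.

The objective $\|G(\theta,\hat M)-\hat G\|$ is therefore within $O(KLr\varepsilon)$ of $\|F(\theta)-F(\theta^*)\|$, uniformly in $\theta$. The latter vanishes at $\theta^*$, so the minimizer $\hat\theta$ of the former satisfies
$$s:=2C_0\|F(\hat\theta)-F(\theta^*)\|\lesssim KLr\varepsilon=\rho/\log m.$$
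In particular $s\le\rho/(2C_0^2)$, as $m$ is large.

We invert $F$ as in the proof of the inverse function theorem. On the closed ball of radius $s$ about $\theta^*$, consider the map
$$\theta\mapsto\theta-J_F(\theta^*)^{-1}\big(F(\theta)-F(\hat\theta)\big).$$
By (RC), its Jacobian has norm at most $C_0^2s/\rho\le1/2$, and it moves $\theta^*$ by at most $s/2$. It is thus a contraction of the ball into itself. Its fixed point solves $F(\theta)=F(\hat\theta)$, and so equals $\hat\theta$ by injectivity. We conclude that
$$\|\hat\theta-\theta^*\|\le s\lesssim KLr\varepsilon.\tag{3}$$

**Step 3: The plug-in probabilities.** The error in the estimated demand is
$$\left|\frac{\hat M_{ij}}{e(\hat\theta)}-M^*_{ij}\right|=\frac{\big|\Delta_{ij}+(e(\theta^*)-e(\hat\theta))M^*_{ij}\big|}{e(\hat\theta)}\lesssim|\Delta_{ij}|+KL\|\hat\theta-\theta^*\|.$$
By (1), it follows that
$$\eta_{ij}:=|\hat x_{ij}-x_{ij}|+|\hat y_{ij}-y_{ij}|\lesssim K|\Delta_{ij}|+K^2L\|\hat\theta-\theta^*\|.\tag{4}$$

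**Step 4: The regret.** If EW and $\pi^*$ disagree at $(i,j)$, then $D_{ij}\hat D_{ij}\le0$, and so $|D_{ij}|\le|D_{ij}-\hat D_{ij}|\le\bar c\,\eta_{ij}$. We also always have $|D_{ij}|\le\bar c\,q_{ij}$. The extra cost at any observed entry is therefore at most
$$\bar c\,\min\left(\frac{\eta_{ij}}{q_{ij}},1\right)\le\bar c\,\frac{\eta_{ij}+\varepsilon}{q_{ij}+\varepsilon},$$
where we used that the last fraction is a weighted average of $\eta_{ij}/q_{ij}$ and $1$. Thus
$$R\le\frac{\bar c}{|\Omega|}\sum_{(i,j)\in\Omega}W_{ij}(\eta_{ij}+\varepsilon),\qquad\text{where }W_{ij}:=\frac1{q_{ij}+\varepsilon}.\tag{5}$$

Each weight $W_{ij}$ is a function of $X_{ij}$ alone, so the weights are independent of one another and of $\Omega$. They lie in $[0,1/\varepsilon]$. For $k_0=\lceil3L\log m\rceil$, Markov's inequality gives $\mathbb P(X_{ij}\ge k_0)\le2/m\le2\varepsilon$, and hence
$$\mathbb EW_{ij}=\sum_{k\ge0}\frac{\mathbb P(X_{ij}=k)}{\mathbb P(X_{ij}=k)+\varepsilon}\le k_0+\frac{\mathbb P(X_{ij}\ge k_0)}{\varepsilon}\lesssim L\log m.$$
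Now apply Lemma 2 to $Y=W$ with $b=2/\varepsilon$. The factors of $\varepsilon$ cancel, leaving
$$\|W_\Omega\|_2\le p\,\|\mathbb EW\|_{\mathrm F}+O(p\sqrt{nm})\lesssim L\log(m)\,p\sqrt{nm}.\tag{6}$$

Substitute (4) into (5), and apply Lemma 1 to the pairs $(W_\Omega,\Delta)$ and $(W_\Omega,\mathbf 1)$. Using $|\Omega|\ge pnm/2$, and then (2) and (6), we obtain
$$\begin{aligned}
R&\lesssim\frac{\bar c\,\|W_\Omega\|_2}{pnm}\Big(K\|\Delta\|_*+\big(K^2L\|\hat\theta-\theta^*\|+\varepsilon\big)\sqrt{nm}\Big)\\
&\lesssim\bar c\,KL^2\log(m)\,\big(r\varepsilon+K\|\hat\theta-\theta^*\|\big).
\end{aligned}$$
This is part (a), and inserting (3) gives part (b). The exceptional event contributes $O(\bar c\,n^{-2})$ to $\mathbb ER$, which proves the bound in expectation. ∎

### 4.2. Proof of Lemma 2

We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). For rectangular matrices, see also Latała et al. (2018, Theorem 4.9 and Remark 4.11).

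**Fact 1.** *Let $H\in\mathbb R^{n\times m}$, with $n\ge m$, have independent centered entries such that $|H_{ij}|\le a$ and $\mathbb EH_{ij}^2\le v$. For a universal constant $C$ and all $u\ge0$,*
$$\mathbb P\big(\|H\|_2\ge4\sqrt{nv}+u\big)\le2n\exp\big(-u^2/(Ca^2)\big).$$

*Proof of Lemma 2.* Rescale so that $b=1$, and put $Z=Y_\Omega$. Its entries are independent, and $\mathbb EZ_{ij}^2\le2p$ because $y^2\le2(e^{|y|}-1)$. Let $Z'$ be obtained from $Z$ by zeroing the entries of magnitude above $4\log n$.

Each entry is changed with probability at most $2n^{-4}$. So $Z'=Z$ with probability at least $1-2n^{-2}$. By Cauchy–Schwarz, $|\mathbb E(Z_{ij}-Z'_{ij})|\le2\sqrt p\,n^{-2}$, and so $\|\mathbb EZ-\mathbb EZ'\|_2\le2\sqrt p/n$.

Apply Fact 1 to $Z'-\mathbb EZ'$ with $a=8\log n$, $v=2p$ and $u=a\sqrt{3C\log n}$. With probability $1-O(n^{-2})$, we get
$$\|Z-\mathbb EZ\|_2\lesssim\sqrt{np}+\log^{1.5}n.$$
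The function $\log^3(x)/x$ decreases for $x\ge e^3$, so $\log^3(n)/n\le\log^3(m)/m\le p/c_0$. The right side above is therefore $O(\sqrt{np})$, and $\sqrt{np}=\varepsilon p\sqrt{nm}$. This proves the first claim. The second follows because the entries of any $n\times m$ matrix $A$ sum to at most $\sqrt{nm}\,\|A\|_2$ in absolute value. ∎

The sharpness of Fact 1 affects only logarithmic factors. The matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1) gives Lemma 2 with $\varepsilon\sqrt{\log n}$ in place of $\varepsilon$. Using that value throughout recovers FLP's original rate whenever $n$ is polynomial in $m$.

## 5. Conclusion

The EW algorithm decides entry by entry, but its cost is an average. We have shown that a nuclear norm bound on the estimation error controls this average, which gives a short proof of FLP's main theorem under fewer assumptions and at a better rate. Two matters lie outside the argument.

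- **The Remaining Logarithm.** The factor $\log m$ enters the regret only through the bound on $\mathbb EW_{ij}$. We do not know whether some algorithm avoids it for every anomaly model allowed here.
- **Guarantees at a Given Entry.** We bypass FLP's entrywise bound and do not reprove it. It remains useful when an individual store and product is of interest, as in the confidence intervals with which FLP control the false positive rate.
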